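# Smooth sensitivity of triangle counts in subquadratic time on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of triangles in a graph can be released with edge differential privacy by adding noise proportional to its smooth sensitivity. Computing this quantity has been the slow step. Nguyen, Halappanavar, Srinivasan and Vullikanti approximate it in quasilinear time on graphs with a strong transitivity property. On general graphs, their time bound and the known bounds for exact computation are quadratic in the number $m$ of edges.

We give subquadratic algorithms for all graphs. The smooth sensitivity can be approximated within any constant factor in time $\tilde O(n+m+m\kappa/a)$, where $\kappa$ is the degeneracy and $a$ is the largest number of common neighbors of two nodes. This is always $\tilde O(n+m^{4/3})$. Under the Strong Exponential Time Hypothesis, the bound is optimal up to subpolynomial factors wherever it is polynomially superlinear. We also compute the smooth sensitivity exactly and deterministically in time $O(n+m^{3/2})$. This exponent is optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture.

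## 1 Introduction

Differential privacy (DP) [8] limits what a published statistic reveals about one record. In the edge model for networks, a record is an edge, and the triangle count is a basic statistic. One edge can change this count by $n-2$, so noise scaled to the global sensitivity is often too large. Nissim, Raskhodnikova and Smith [13] showed that the noise can instead be scaled to the *smooth sensitivity* $S^*$ of the given graph.

This accuracy has a computational cost. Triangles can be counted in time $O(m^{3/2})$, but the known exact algorithms for $S^*$ take time $O(m\,d_{\max})$ or multiply two $n\times n$ matrices [13, 10]. Nguyen et al. [12] showed that an approximation of $S^*$ suffices for privacy. Their main algorithmic result [12, Theorem 2] is an $e^\gamma$-approximation in time

$$\tilde O\Big(n+m+\frac{W}{\gamma^2a^2}\Big),\qquad W=\sum_{uv\in E}d(u)d(v),$$

where $a$ is the maximum number of common neighbors of two nodes. This is quasilinear on what they call $(C,\Lambda)$-transitive graphs. In general it is quadratic in $m$, even on trees.

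There is a reason for the quadratic bound. Finding $a$ is a maximum inner product problem, and that problem needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH), even approximately [9]. We get around this by using the symmetry of the adjacency matrix. The common neighbors of a pair are themselves nodes, so any two of them also have at most $a$ common neighbors. Our contributions are the following.

- **Approximation on all graphs** (Theorem 1). We replace the term $W/a^2$ by
$$\Psi=\min\Big\{\frac Ba,\ \frac W{a^2}\Big\},\qquad B=\sum_{uv\in E}\min\{d(u),d(v)\}.$$
Every graph has $\Psi=O(m^{4/3})$. Moreover, $\Psi$ is at most the geometric mean of $m$ and $W/a^2$, so on every input the overhead of [12] over linear time drops at least to its square root. The time is quasilinear whenever the degeneracy is $\tilde O(a)$.

- **Exact computation** (Theorem 2). We compute $S^*$, and the local sensitivity at every distance, deterministically in time $O(n+m\min\{\sqrt m,\kappa^2\})$. The pure DP mechanism of [13] therefore runs within the worst-case time for listing triangles.

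- **Matching conditional lower bounds** (Theorems 3 and 4). Under SETH, the term $m\kappa/a$ cannot be improved by a polynomial factor. In particular $4/3$ is the right exponent for approximation, and quasilinear time on all graphs is impossible. The exponent $3/2$ for exact computation cannot be improved combinatorially without a breakthrough for Boolean matrix multiplication.

Proofs not given in the main text are in the appendices.

## 2 Related Work

| | Output | Runtime, omitting $n$ | Worst case, constant $\gamma$ |
|---|---|---|---|
| Nissim et al. [13], Karwa et al. [10] | exact | $O(\min\{m\,d_{\max},\,n^{\omega+o(1)}\})$ | $m^2$ |
| Nguyen et al. [12] | factor $e^\gamma$ | $\tilde O(m+W/(\gamma a)^2)$ | $m^2$ |
| Theorem 1 | factor $e^\gamma$ | $\tilde O(m+\Psi/\gamma^2)$ | $m^{4/3}$ |
| Theorem 2 | exact | $O(m\min\{\sqrt m,\kappa^2\})$ | $m^{3/2}$ |

Table 1: Algorithms for the smooth sensitivity of the triangle count. Here $\omega$ is the matrix multiplication exponent.

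The closest work is [12], which estimates $a$ by the diamond sampling of Ballard et al. [3]. We use its notion of approximation, so Theorem 1 can replace its Algorithm 2. We know of no earlier bound for $S^*$, exact or approximate, that is polynomially below $m^2$ on all graphs. The ladder mechanism [18] uses the local sensitivities at all distances, which Theorem 2 supplies.

Other approaches to private counting avoid $S^*$. Black-box transformations of approximation algorithms [4, 16] have error that depends on the global sensitivity. Truncation mechanisms [7] solve linear programs over the copies of the subgraph, and sampling can speed them up [15]. Our lower bounds concern the computation of $S^*$ and do not apply to such mechanisms.

We use several known tools. The degree-ordered lists in Section 4 are those with which Chiba and Nishizeki [5] represent 4-cycles. Estimating inner products by sampling wedges goes back to Cohen and Lewis [6], and sampling by random colors is due to Pagh and Tsourakakis [14]. Pigeonhole filters are common in set similarity joins [2]. We also use the counting argument of Kővári, Sós and Turán [11], and the split into high and low degrees of Alon, Yuster and Zwick [1], whose 4-cycle detection algorithm also has exponent $4/3$.

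## 3 Preliminaries

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes and $m$ edges. We write $N(v)$ for the neighborhood of $v$ and $d(v)$ for its degree. The degeneracy $\kappa$ is the largest minimum degree of a subgraph. Repeatedly removing a node of minimum degree gives, in linear time, an orientation with out-degrees at most $\kappa$.

For distinct nodes $u,v$, let

$$a_{uv}=|N(u)\cap N(v)|,\qquad \sigma_{uv}=d(u)+d(v)-2\cdot\mathbf 1[uv\in E].$$

We call $a_{uv}$ the *codegree* and put $a=\max_{u\ne v}a_{uv}$. Note that $\sigma_{uv}\ge2a_{uv}$. A pair $\{x,y\}$ *dominates* $\{u,v\}$ if $a_{xy}\ge a_{uv}$ and $\sigma_{xy}\ge\sigma_{uv}$.

Let $\prec$ order the nodes by increasing degree, with ties broken by index. We sort all adjacency lists by $\prec$ in time $O(n+m)$. Real arithmetic, elementary functions and random draws have unit cost. The notation $\tilde O$ hides polylogarithmic factors.

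**Differential privacy on graphs.** Two graphs on $V$ are neighbors if they differ in one edge.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(G)\in O]\le e^\epsilon\Pr[\mathcal M(G')\in O]+\delta$ for all neighbors $G,G'$ and all events $O$.

Let $f(G)$ be the number of triangles. Its local sensitivity, the largest change caused by flipping one pair, equals $a$. Let $LS^{(t)}$ be the largest local sensitivity of a graph within $t$ flips of $G$. For $\beta>0$, the smooth sensitivity is

$$S^*=\max_{t=0,1,2,\dots}e^{-\beta t}LS^{(t)}.$$

It is at least $a$, and it changes by a factor of at most $e^\beta$ between neighbors [13].

**Definition 2** ([12]). A random value $\tilde S$ is a *$(\gamma,\delta)$-upper approximation* of $S^*$ if $S^*\le\tilde S\le e^\gamma S^*$ with probability at least $1-\delta$.

**Problem statement.** Given $G$ and $\beta$, compute $S^*$ or a $(\gamma,\delta)$-upper approximation of it.

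Define

$$c_t(j,\sigma)=\min\{j+t,\ \lfloor(\sigma+t)/2\rfloor,\ n-2\},\qquad \phi(j,\sigma)=\max_{t=0,1,2,\dots}e^{-\beta t}c_t(j,\sigma).$$

**Lemma 1** (after [13]). *We have $LS^{(t)}=\max_{u\ne v}c_t(a_{uv},\sigma_{uv})$ and $S^*=\max_{u\ne v}\phi(a_{uv},\sigma_{uv})$. The function $\phi$ is nondecreasing in both arguments, is 1-Lipschitz in the first, and can be evaluated in constant time. If $a\ge1/\beta$, then $S^*=a$.*

The algorithm of [12] maximizes the codegree and the degree sum separately, which in general gives an upper bound on $LS^{(t)}$. We keep the two quantities together for each pair and obtain $S^*$ itself. For $0\le j\le a$, let $\sigma^{(j)}=\max\{\sigma_{uv}:a_{uv}\ge j\}$.

**Lemma 2.** *The value $\sigma^{(0)}$ can be computed in time $O(n+m)$. Suppose we are given a family $\mathcal F$ of pairs with their codegrees, and every pair of codegree at least 2 is dominated by a member of $\mathcal F$. Then $S^*$ and all the values $LS^{(t)}$ can be computed deterministically in time $O(n+m+B+|\mathcal F|)$.*

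**Lemma 3.** *Every graph satisfies $B\le2\kappa m=O(m^{3/2})$ and $B\le\sqrt{mW}$. If $a\ge1$, then also $\kappa^3\le4am$ and $B\le an^2$.*

## 4 Approximate smooth sensitivity on all graphs

A graph can have $\Theta(m^2)$ wedges $u$–$w$–$v$. However, at most $B$ of them have a center $w$ that precedes one of the endpoints. We first show that these wedges determine all codegrees of size at least 2. For distinct $u,v$, define

$$L(u,v)=\{w\in N(u)\cap N(v):\ w\prec u\text{ or }w\prec v\},\qquad l_{uv}=|L(u,v)|.$$

Let $z_{uv}$ be the number of unordered pairs $\{x,y\}$ with $u,v\in L(x,y)$.

**Lemma 4.** *For all $u\ne v$,*

$$a_{uv}(a_{uv}-1)=l_{uv}(l_{uv}-1)+2z_{uv}.\tag{1}$$

*Summing over unordered pairs, $\sum l_{uv}\le B$ and $\sum z_{uv}=\sum\binom{l_{xy}}2\le\min\{aB,W\}$. All nonzero values $l_{uv}$ and $z_{uv}$ can be listed in time $O(n+m+B+\min\{aB,W\})$.*

We estimate the two terms of (1) by sampling at different rates. Let $\tau$ be an upper bound on $a$. Call a pair *active* if one of its nodes has degree at least $\tau/4$. Let $L'(u,v)=L(u,v)$ for active pairs and $L'(u,v)=\emptyset$ for the others.

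---
**Algorithm 1** $\mathrm{Estimate}(\tau,\theta)$
**Output:** an estimate $\hat a_{uv}$ for every pair. Only nonzero values are stored.

1. Set $p=\min\{1,64/(\theta^2\tau)\}$ and $K=\max\{1,\lfloor\theta^2\tau^2/128\rfloor\}$.
2. Repeat independently $\Theta(\log(n/\delta))$ times, using an odd number of repetitions:
   - Mark each node with probability $p$, and give each node a uniform color from $\{1,\dots,K\}$, all independently.
   - Let $X_{uv}$ be the number of marked nodes in $L'(u,v)$.
   - Let $Y_{uv}$ be the number of monochromatic pairs $\{x,y\}$ with $u,v\in L'(x,y)$.
   - Record $\sqrt{(X_{uv}/p)^2+2KY_{uv}}$ for the pair $\{u,v\}$.
3. Return the median $\hat a_{uv}$ of the values recorded for each pair.
---

**Lemma 5.** *Suppose $1\le a\le\tau\le2n$ and $0<\theta\le1$. With probability at least $1-\delta/n^7$,*

$$\hat a_{uv}\le a_{uv}+\theta\tau\ \text{ for all pairs},\qquad \hat a_{uv}\ge a_{uv}-\theta\tau-1\ \text{ for all active pairs}.\tag{2}$$

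*The expected time is $O\big((n+m+\theta^{-2}\Psi a/\tau)\log(n/\delta)\big)$.*

As in [12], we find a suitable $\tau$ by a geometric search from above.

---
**Algorithm 2** Approximate smooth sensitivity
**Input:** $G,\beta,\gamma,\delta$

1. If all degrees are at most 1, so that $a=0$, return $\phi(0,\sigma^{(0)})$.
2. Set $\tau=2^{\lceil\log_2n\rceil}$.
3. While $\tau\ge8$ and all values returned by $\mathrm{Estimate}(\tau,1/16)$ are at most $7\tau/16-1$, halve $\tau$.
4. If $\gamma\tau<8$, compute all codegrees of size at least 2 by Lemma 4, and return $S^*$ using Lemma 2.
5. Otherwise let $\hat a=\mathrm{Estimate}(\tau,\gamma/16)$, and return $\max_{u\ne v}\phi(\hat a_{uv},\sigma_{uv})+\gamma\tau/16+1$.
---

**Lemma 6.** *Suppose $a\ge1$. As long as every call in Step 3 satisfies (2), we have $a\le\tau$. If all these calls satisfy (2), then Step 3 ends with $a\le\tau\le4a$.*

**Theorem 1.** *Let $\beta>0$ and $\gamma,\delta\in(0,1]$. On every graph with $a\ge1$, Algorithm 2 returns a $(\gamma,\delta)$-upper approximation of $S^*$ in expected time*

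$$O\Big(\big((n+m)\log n+\Psi\min\{a,1/\gamma\}^2\big)\log(n/\delta)\Big).$$

*If $a=0$, it returns $S^*$ in time $O(n+m)$.*

*Proof.* The case $a=0$ follows from Lemmas 1 and 2, so let $a\ge1$. There are at most $n$ calls to Algorithm 1. By Lemmas 5 and 6, all of them satisfy (2) except with probability $\delta/n^6$. Assume they do. Then $a\le\tau\le4a$ after Step 3.

Step 4 is exact, so consider Step 5. A pair of codegree $a$ is active, since its degrees are at least $a\ge\tau/4$. It also dominates every inactive pair, because an inactive pair has $\sigma_{uv}<\tau/2\le2a$. Hence the maximum defining $S^*$ in Lemma 1 is attained at an active pair.

Let $\hat S=\max_{u\ne v}\phi(\hat a_{uv},\sigma_{uv})$. By (2) and Lemma 1,

$$S^*-\gamma\tau/16-1\le\hat S\le S^*+\gamma\tau/16.$$

So the output is at least $S^*$. Since $\gamma\tau\ge8$, it is at most

$$S^*+\gamma\tau/8+1\le S^*+\gamma\tau/4\le S^*+\gamma a\le e^\gamma S^*.$$

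We turn to the running time. Lemma 5 bounds the expected cost of each call whose predecessors all satisfied (2). The values of $\tau$ in Step 3 are distinct powers of two that are at least $a$. These calls therefore cost $O(((n+m)\log n+\Psi)\log(n/\delta))$ in total.

Step 4 costs $O(n+m+a^2\Psi)$, because $B\le\min\{aB,W\}=a^2\Psi$. It is reached only when $a<8/\gamma$.

Step 5 is reached only when $a\ge2/\gamma$, and its call costs $O((n+m+\Psi/\gamma^2)\log(n/\delta))$. By monotonicity, $\hat S$ is the larger of $\phi(0,\sigma^{(0)})$ and the maximum over the stored pairs. It can thus be found within the same bound.

Finally, a repetition in Algorithm 1 and Step 4 each take $O(n^4)$ time in the worst case. Runs in which (2) fails therefore add only $O(\log(n/\delta))$ to the expectation. ∎

**Corollary 1.** *Let $a\ge1$ and $\delta\ge n^{-O(1)}$. For constant $\gamma$, Algorithm 2 runs in expected time*

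$$\tilde O\Big(n+m+\min\Big\{\frac{m\kappa}a,\ \frac{m^{4/3}}{a^{2/3}},\ n^2,\ \sqrt{m\cdot\frac W{a^2}}\Big\}\Big).$$

*For every $\gamma\in(0,1]$, it runs in expected time $\tilde O(n+(m/\gamma)^{4/3})$.*

*Proof.* By Lemma 3, each of the four terms bounds $B/a$ up to a constant. The last claim follows from $a^{-2/3}\min\{a,1/\gamma\}^2\le\gamma^{-4/3}$. ∎

The time is thus quasilinear on all graphs of polylogarithmic degeneracy, and on all graphs with $a\ge\kappa$. For $(C,\Lambda)$-transitive graphs, [12, Corollary 1] rests on the bound $W/a^2=O(m\max\{1/C,\Lambda\}^2)$. There we get $\Psi=O(m\max\{1/C,\Lambda\})$.

### 4.1 Application: private triangle counting

Nguyen et al. [12, Lemma 2] showed that an upper approximation can be used to calibrate Laplace noise. Appendix B gives the short calculation for our constants.

**Corollary 2.** *Let $\epsilon,\delta\in(0,1]$ and $\beta=\gamma=\epsilon/(8\ln(e/\delta))$, and let $\tilde S$ be the output of Algorithm 2. Then $f(G)+\mathrm{Lap}(2\tilde S/\epsilon)$ is $(\epsilon,5\delta)$-DP. Given $f(G)$, and for $\delta\ge n^{-O(1)}$, it can be computed on every graph in expected time $\tilde O(n+(m/\epsilon)^{4/3})$.*

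## 5 Exact smooth sensitivity and pure differential privacy

For an exact answer it is not enough to find $a$, since a pair with smaller codegree and larger degrees may determine $S^*$. We therefore give each node its own threshold. Define

$$N^+(u)=\{w\in N(u):d(w)>d(u)\},\qquad N^-(u)=N(u)\setminus N^+(u),$$

$$q(u)=\max\big(\{1\}\cup\{a_{ww'}:\ w\ne w',\ d(w)>d(u),\ d(w')>d(u)\}\big).$$

**Definition 3.** A pair $(u,v)$ of distinct nodes is *essential* if $d(v)\le d(u)$ and $a_{uv}>q(u)$.

**Lemma 7.** *Every pair $\{u,v\}$ with $a_{uv}\ge2$ is dominated by an essential pair whose two degrees are at least $\min\{d(u),d(v)\}$.*

The threshold $q(u)$ plays two roles. An essential partner of $u$ shares more than $q(u)$ neighbors with it, while any two nodes of larger degree than $u$ share at most $q(u)$. We use the first fact to keep the number of candidates small, and the second to check them quickly. The threshold then cancels from the running time.

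---
**Algorithm 3** Exact smooth sensitivity
**Input:** $G,\beta$

1. Build all nonempty lists $U(w,w')=\{v:\ w,w'\in N^+(v)\}$, for $w\ne w'$.
2. For each non-isolated node $u$, in order of nonincreasing degree:
   - (a) Obtain $q=q(u)$ from the pairs recorded so far. Split $N^+(u)$ into $\lceil q/2\rceil$ groups whose sizes differ by at most one. Empty groups are not stored.
   - (b) For each $w\in N^-(u)$, give a vote to every node of $N(w)$. For each pair $\{w,w'\}$ inside a group, give a vote to every node of $U(w,w')$.
   - (c) Let $T_u$ be the set of nodes $v\ne u$ that have $d(v)\le d(u)$ and more than $q/2$ votes.
   - (d) For each $v\in T_u$, compute $a_{uv}$ and record the pair.
3. Apply Lemma 2 to the recorded pairs.
---

Put $b(u)=\sum_{w\in N(u)}\min\{d(u),d(w)\}$. Then $d(u)\le b(u)\le d(u)^2$ and $\sum_ub(u)=2B$.

**Lemma 8.** *The set $T_u$ contains every $v$ for which $(u,v)$ is essential, and $|T_u|\le2b(u)/q(u)$. Given $q(u)$, Steps 2(a)–(c) take time $O(b(u))$.*

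**Lemma 9.** *Step 2(d) can be done in time $O(b(u)+d(u)\sqrt m)$. It can also be done in time $O(\kappa\,b(u))$.*

**Theorem 2.** *For every graph and every $\beta>0$, Algorithm 3 computes $S^*$ and all the values $LS^{(t)}$ deterministically in time $O(n+m\min\{\sqrt m,\kappa^2\})$.*

*Proof.* We show by induction that $q(u)$ is available when $u$ is processed. By then, Lemma 8 guarantees that all essential pairs with both degrees above $d(u)$ have been recorded. By Lemma 7, $q(u)$ is the maximum of 1 and the codegrees of the recorded pairs with both degrees above $d(u)$.

To maintain this value, store for each $k$ the largest codegree of a recorded pair whose smaller degree is $k$. This entry is final once all nodes of degree at least $k$ have been processed. So $q(u)$ is a running maximum of final entries.

By Lemmas 7 and 8, the recorded pairs satisfy the hypothesis of Lemma 2, and there are at most $4B$ of them. The output is therefore correct.

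Step 1 radix-sorts $\sum_v\binom{|N^+(v)|}2\le B$ triples $(w,w',v)$. It also stores at each $v$ a table of pointers to the lists $U(w,w')$ with $w,w'\in N^+(v)$. Steps 1 and 3 thus take time $O(n+m+B)$. Summing Lemmas 8 and 9 over $u$ bounds Step 2 by both $O(n+B+m^{3/2})$ and $O(n+\kappa B)$. Lemma 3 completes the proof. ∎

**Corollary 3.** *Let $\beta=\epsilon/2$ and let $Z$ be a standard Cauchy variable. The mechanism $f(G)+(2S^*/\epsilon)Z$ is $(\epsilon,0)$-DP. Including the computation of $f(G)$, it runs in time $O(n+m\min\{\sqrt m,\kappa^2\})$ for every $\epsilon>0$.*

## 6 Conditional lower bounds

We use SETH for randomized algorithms, through the following result. Karthik and Manurangsi prove it for a nearly polynomial approximation factor. We need only constant factors.

**Lemma 10** ([9]). *Assume SETH. For any constants $c>0$ and $\rho>1$, no $O(N^{2-c})$-time algorithm approximates $\max_{i\ne j}\langle y_i,y_j\rangle$ within a factor $\rho$, given $y_1,\dots,y_N\in\{0,1\}^D$ with $D=N^{o(1)}$.*

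The incidence graph of such vectors is not itself a hard instance, because pairs of coordinates can have very large codegree. We repair this by copying each coordinate many times and keeping each edge with small probability.

**Theorem 3.** *Assume SETH. Fix constants $0\le s<r\le(1+s)/3$ and $\beta,\gamma,c>0$. No algorithm computes a $(\gamma,1/3)$-upper approximation of $S^*$ in expected time $O(M^{1+r-s-c})$ on graphs with*

$$n+m\le M^{1+o(1)},\qquad \kappa\le d_{\max}\le M^{r+o(1)},\qquad M^s\le a\le M^{s+o(1)}.$$

*In particular, taking $s=0$ and $r=1/3$, no algorithm does so on all graphs in expected time $O((n+m)^{4/3-c})$.*

On these graphs, Corollary 1 gives time $M^{1+r-s+o(1)}$, so the bounds match. No relevant exponents are missing. The inequality $\kappa^3\le4am$ excludes larger degeneracy, and for $r\le s$ Algorithm 2 takes almost linear time.

**Theorem 4.** *Given a graph $G_0$ on $N$ nodes, one can construct in time $O(N^2)$ a graph $G$ with $n+m=O(N^2)$, and a value $\beta$, such that $O(\log N)$ leading bits of $S^*$ determine whether $G_0$ has a triangle.*

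Hence, for $0<c\le1/2$, an exact algorithm with time $O((n+m)^{3/2-c})$ would detect triangles in time $O(N^{3-2c})$. If it were combinatorial, it would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication [17]. The Boolean matrix multiplication conjecture asserts that there is none.

## 7 Conclusions and future work

The smooth sensitivity of the triangle count can be approximated in time $\tilde O(n+m^{4/3})$ and computed exactly in time $O(n+m^{3/2})$, with no assumption on the graph. Both exponents are conditionally optimal, the second among combinatorial algorithms. We have not determined the best dependence on $\gamma$, or how much fast matrix multiplication can help with exact computation. Our results are theoretical, and an experimental comparison with diamond sampling is left for future work.

## A Missing proofs of Section 3

**Proof of Lemma 1.** Fix $u\ne v$. Exactly $\sigma_{uv}-2a_{uv}$ other nodes are adjacent to just one of $u,v$, and each becomes a common neighbor after one flip. A node adjacent to neither needs two flips. Using the cheaper nodes first, the largest codegree reachable with $t$ flips is

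$$\min\{a_{uv}+t,\ a_{uv}+\lfloor(t+\sigma_{uv}-2a_{uv})/2\rfloor,\ n-2\}=c_t(a_{uv},\sigma_{uv}).$$

This proves both formulas. Monotonicity and the Lipschitz bound pass from $c_t$ to $\phi$.

For $t$ of fixed parity, $c_t$ is piecewise linear in $t$ with at most three pieces. On each piece, $e^{-\beta t}c_t$ has at most one critical point, which is explicit. So only a constant number of values of $t$ need to be tested.

If $a\ge1/\beta$, then $LS^{(t)}\le a+t\le ae^{\beta t}$, and hence $S^*=a$. ∎

**Proof of Lemma 2.** For each $u$, flag the nodes of $N(u)$ so that adjacency to $u$ can be tested in constant time. Scan the nodes $v\ne u$ by nonincreasing degree, evaluating $\sigma_{uv}$, and stop after the first non-neighbor of $u$. No later node gives a larger value. This finds $\sigma^{(0)}$ in time $O(n+m)$.

To find $\sigma^{(1)}$ when $a\ge1$, do the same scan in $N(w)\setminus\{u\}$ for each $w\in N(u)$. That scan visits at most $a_{uw}+1$ nodes, so the total time is $O(n+m+B)$.

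For $j\ge2$, the hypothesis implies that $\sigma^{(j)}$ is attained in $\mathcal F$. Group $\mathcal F$ by one endpoint to evaluate each $\sigma_{uv}$. Then group by codegree and take suffix maxima.

By monotonicity, $LS^{(t)}=\max_jc_t(j,\sigma^{(j)})$. This equals $n-2$ for $t\ge2n$. In $c_t(j,\sigma^{(j)})$, the first term increases with $j$ and the second does not. The first is at most the second exactly when $t\le\sigma^{(j)}-2j$, and this bound decreases with $j$. The maximum is therefore attained at the last $j$ satisfying the inequality or at the first $j$ violating it. This position moves monotonically with $t$, so one sweep gives all $LS^{(t)}$ and $S^*$ in time $O(n)$. ∎

**Proof of Lemma 3.** Orient the edges with out-degrees at most $\kappa$, and bound each term of $B$ by the degree of the tail. This gives $B\le\sum_v\kappa\,d(v)=2\kappa m$, as in [5]. The Cauchy–Schwarz inequality gives $B\le\sum_{uv\in E}\sqrt{d(u)d(v)}\le\sqrt{mW}$.

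Take a subgraph of minimum degree $\kappa\ge1$ with $n'$ nodes. Then $\kappa<n'\le2m/\kappa$, so $\kappa\le\sqrt{2m}$. Counting its wedges gives $n'\kappa(\kappa-1)\le an'(n'-1)$, and hence $\kappa^2(\kappa-1)\le2am$. This yields $\kappa^3\le4am$ when $\kappa\ge2$. For $\kappa=1$ and $a\ge1$ the claim is immediate.

Finally, if $a\ge1$, then $B\le\frac12\sum_vd(v)^2=\sum_v\binom{d(v)}2+m\le a\binom n2+m\le an^2$. ∎

## B Missing proofs of Section 4

**Proof of Lemma 4.** We have $u,v\in L(x,y)$ exactly when $x,y$ are common neighbors of $u,v$ and the later of $x,y$ comes after both $u$ and $v$. Equivalently, $x,y$ are common neighbors that do not both lie in $L(u,v)$. Thus $z_{uv}=\binom{a_{uv}}2-\binom{l_{uv}}2$, which is (1).

An entry $w\in L(x,y)$ with $y\prec x$ is determined by an edge $xw$ with $w\prec x$ and a node $y\in N(w)$. Each edge contributes at most $d(w)=\min\{d(w),d(x)\}$ entries, so $\sum l_{xy}\le B$.

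By definition $\sum z_{uv}=\sum\binom{l_{xy}}2$, which is at most $aB$. Two entries $u\prec v$ of $L(x,y)$, with $y\prec x$, are determined by the edge $xu$ (where $u\prec x$), the node $v\in N(x)$ and the node $y\in N(u)$. So the sum is also at most $W$.

To list the entries, take each $w$ and each $x\in N(w)$ with $w\prec x$, and output the nodes $y$ that precede $x$ in the adjacency list of $w$. Radix sorting by $\{x,y\}$ gives the lists $L(x,y)$. Enumerating the pairs within each list and sorting again gives the values $z_{uv}$. The time is $O(n+m)$ plus the number of items produced. ∎

**Proof of Lemma 5.** Define $l'$ and $z'$ from $L'$ as $l$ and $z$ were defined from $L$. Put $r_{uv}=\sqrt{(l'_{uv})^2+2z'_{uv}}$. By (1), $l_{uv}^2+2z_{uv}=a_{uv}^2-a_{uv}+l_{uv}$, and the square root of this number lies in $[a_{uv}-1,a_{uv}]$. Since $l'\le l$ and $z'\le z$, every pair has $r_{uv}\le a_{uv}$.

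Suppose $\{u,v\}$ is active. Every pair $\{x,y\}$ counted by $z_{uv}$ contains a node that comes after both $u$ and $v$, so it is active too. Hence $l'_{uv}=l_{uv}$ and $z'_{uv}=z_{uv}$, and $r_{uv}\ge a_{uv}-1$. It therefore suffices to show that $|\hat a_{uv}-r_{uv}|\le\theta\tau$ for all pairs.

*Accuracy.* Fix a pair and a repetition, and drop the subscripts. The variable $X/p$ has mean $l'$. Its variance is zero if $p=1$, and at most $\tau/p=\theta^2\tau^2/64$ otherwise.

Distinct pairs of nodes are monochromatic pairwise independently, even when they share a node. So $KY$ has mean $z'$ and variance $(K-1)z'$. If $z'=0$ then $Y=0$. Otherwise,

$$\mathbb E\big(\sqrt{2KY}-\sqrt{2z'}\big)^2\le\frac{2\,\mathbb E(KY-z')^2}{z'}=2(K-1)\le\frac{\theta^2\tau^2}{64}.$$

Thus each of $|X/p-l'|$ and $|\sqrt{2KY}-\sqrt{2z'}|$ exceeds $\theta\tau/2$ with probability at most $1/16$. By the triangle inequality in $\mathbb R^2$, the recorded value is within $\theta\tau$ of $r$ with probability at least $7/8$. By Hoeffding's inequality, $O(\log(n/\delta))$ repetitions make the median fail with probability at most $\delta/n^9$. A union bound over the pairs gives (2).

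*Time.* Let $B'$ be the part of the sum $B$ that comes from edges with an endpoint of degree at least $\tau/4$. Then $B'\le\min\{B,4W/\tau\}\le4a\Psi$. The argument of Lemma 4 gives $\sum l'_{xy}\le B'$.

We use the listing procedure of Lemma 4, restricted to nodes $x$ of degree at least $\tau/4$. For $X$, run it only for marked centers $w$. This produces at most $pB'$ entries in expectation.

For $Y$, first split every adjacency list by color, preserving the order. Since $K\le n^2$, radix sorting does this in time $O(n+m)$. Then take $y$ only from the color class of $x$. In expectation this produces at most $B'/K$ entries, and at most $aB'/K$ pairs within lists.

We have $1/K\le256/(\theta^2\tau^2)$ and $1\le a\le\tau$. One repetition therefore takes expected time $O(n+m+B'/(\theta^2\tau))$. A pair whose value is nonzero in fewer than half of the repetitions has median zero. So all medians can be found in time linear in $n$ plus the number of stored values. ∎

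**Proof of Lemma 6.** Initially $a\le n\le\tau$. Suppose $\tau$ is about to be halved. If $a<\tau/4$, the invariant is preserved. Otherwise a pair of codegree $a$ is active, and (2) gives

$$a\le(7\tau/16-1)+\tau/16+1=\tau/2.$$

If the loop stops with $\tau<8$, then $\tau\le4\le4a$. If it stops with $\tau\ge8$, some estimate exceeds $7\tau/16-1$. Then (2) gives $a>3\tau/8-1\ge\tau/4$. ∎

**Proof of Corollary 2.** Let $G,G'$ be neighbors with counts $f,f'$. Fix outputs $s,s'$ of Algorithm 2 that are accurate in the sense of Definition 2. Then $|f-f'|\le s'$ and $|\ln(s/s')|\le\lambda$, where $\lambda=\beta+\gamma\le1/4$.

At a point $y$, put $\xi=\epsilon|y-f|/(2s)$. The logarithm of the ratio of the two Laplace densities is

$$\ln\frac{s'}s+\frac{\epsilon|y-f'|}{2s'}-\xi\le\lambda+\frac\epsilon2+(e^\lambda-1)\xi.$$

On input $G$, we have $\xi\le\ln(1/\delta)$ except with probability $\delta$. In that case the right side is at most $\epsilon/2+\lambda(1+2\ln(1/\delta))\le\epsilon$.

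Averaging over $s,s'$ gives the $(\epsilon,\delta)$ inequality for the two output distributions conditioned on accuracy. Each conditioning changes probabilities by at most $\delta$. The additive term thus becomes $(2+e^\epsilon)\delta\le5\delta$. The time bound follows from Corollary 1. ∎

## C Missing proofs of Section 5

**Proof of Lemma 7.** Let $d(v)\le d(u)$ and suppose $(u,v)$ is not essential. Then $q(u)\ge a_{uv}\ge2$. So there are nodes $w,w'$ of degree at least $d(u)+1$ with $a_{ww'}\ge a_{uv}$. They also satisfy

$$\sigma_{ww'}\ge2(d(u)+1)-2\ge\sigma_{uv}.$$

Replace $\{u,v\}$ by $\{w,w'\}$ and repeat. The degrees increase strictly, so the process ends at an essential pair. ∎

**Proof of Lemma 8.** Write $q=q(u)$ and $g=\lceil q/2\rceil$. Let $(u,v)$ be essential, and let $k_i$ be the number of neighbors of $v$ in group $i$. These neighbors lie in $N^+(v)$, because $d(v)\le d(u)$. So group $i$ gives $v$ exactly $\binom{k_i}2\ge k_i-1$ votes. Each common neighbor in $N^-(u)$ gives one more vote. The total is at least

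$$a_{uv}-g\ge q+1-\lceil q/2\rceil>q/2.$$

Hence $v\in T_u$.

Each node of $N^+(u)$ shares its group with at most $|N^+(u)|/g$ others. The number of pairs inside groups is therefore at most $|N^+(u)|^2/(2g)\le|N^+(u)|^2/q$. Each such pair has $|U(w,w')|\le a_{ww'}\le q$. So the total number of votes is at most

$$\sum_{w\in N^-(u)}d(w)+|N^+(u)|^2\le b(u).$$

This gives the bound on $|T_u|$. It also gives the time bound, since we keep the votes in an array and reset only the entries that were touched. ∎

**Proof of Lemma 9.** Flag the nodes of $N(u)$. Call a node *heavy* if its degree exceeds $\max\{d(u),\sqrt m\}$. There are at most $2\sqrt m$ heavy nodes, and any two of them have codegree at most $q=q(u)$.

To count the common neighbors that are not heavy, scan $N(w)$ for each non-heavy $w\in N(u)$ and increment a counter at each node seen. Such a node $w$ has $d(w)\le\min\{d(u),d(w)\}+\sqrt m$. The scans therefore cost at most $b(u)+d(u)\sqrt m$.

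To count the heavy common neighbors, scan the heavy neighbors of each $v\in T_u$ and test their flags. These neighbors form a suffix of the sorted adjacency list of $v$. Let $h_v$ be their number. Counting wedges with two heavy endpoints gives

$$\sum_{v\in V}h_v(h_v-1)\le(2\sqrt m)^2q=4mq.$$

By Lemma 8, $|T_u|\le2b(u)/q\le2d(u)^2/q$. Since $\max\{h-1,0\}^2\le h(h-1)$ for every integer $h\ge0$, the Cauchy–Schwarz inequality yields

$$\sum_{v\in T_u}h_v\le|T_u|+\sqrt{|T_u|\cdot4mq}\le2b(u)+\sqrt8\,d(u)\sqrt m.$$

This proves the first bound.

For the second bound, use an orientation with out-degrees at most $\kappa$. Common neighbors $w$ with $w\to v$ are counted by scanning the out-neighbors of each $w\in N(u)$. Those with $v\to w$ are counted by scanning the out-neighbors of each $v\in T_u$ and testing flags. The cost is $O(\kappa(d(u)+|T_u|))=O(\kappa\,b(u))$. ∎

**Proof of Corollary 3.** This is the Cauchy mechanism of [13], and we check the constants. The log-density of a Cauchy variable with scale $s$ is $(1/s)$-Lipschitz in its location and 1-Lipschitz in $\ln s$. Between neighbors, the location moves by at most $S^*$, and $\ln s$ moves by at most $\beta$. With $s=2S^*/\epsilon$, each change contributes at most $\epsilon/2$.

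The count $f(G)$ takes time $O(n+\kappa m)$ [5], and Theorem 2 gives $S^*$. ∎

## D Missing proofs of Section 6

**Proof of Theorem 3.** Take an instance $y_1,\dots,y_N\in\{0,1\}^D$ of Lemma 10, and let $\mu=\max_{i\ne j}\langle y_i,y_j\rangle$. Whether $\mu=0$ can be tested in time $O(ND)$, so assume $1\le\mu\le D$. Set

$$M=N^{2/(1+r-s)},\qquad n_0=\lceil M^{2r-s}\rceil,\qquad R=n_0\lceil\log^2N\rceil,\qquad p=M^{s-r},\qquad A=Rp^2.$$

The condition $3r\le1+s$ gives $n_0\le N$. Also $M^s\log^2N\le A\le M^{s+o(1)}$.

*Construction.* Split the vectors into $\lceil N/n_0\rceil$ groups of size at most $n_0$. A *block* is the union of two groups, which may be equal. There are $O(N^2/n_0^2)$ blocks, and every pair of vectors lies in some block.

For each block, build a separate bipartite graph. It has a left node for each vector of the block, and a right node for each $(k,j)\in[D]\times[R]$. If coordinate $k$ of a vector is 1, join that vector to each node $(k,j)$ independently with probability $p$. Let $G$ be the disjoint union of these graphs.

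*Codegrees.* Two left nodes $y,y'$ of a block have a binomial codegree with mean $A\langle y,y'\rangle\le A\mu$. Two right nodes of a block have a binomial codegree with mean at most $2n_0p^2\le A$, for large $N$. All other codegrees are zero.

By Chernoff bounds, each codegree exceeds $2A\mu$ with probability at most $e^{-A\mu/3}$. A pair with inner product $\mu$ has codegree below $A\mu/2$ with probability at most $e^{-A\mu/8}$. There are $N^{O(1)}$ pairs and $A\ge\log^2N$. So with probability $1-o(1)$,

$$A\mu/2\le a\le2A\mu.$$

For large $N$ this implies $M^s\le a\le M^{s+o(1)}$ and $a\ge1/\beta$. Lemma 1 then gives $S^*=a$.

*Size.* Every degree is binomial with mean at most $DRp=M^{r+o(1)}$, and $DRp\ge A$. So with probability $1-o(1)$, all degrees are at most $2DRp$. The number of nodes is

$$O(N^2DR/n_0^2)=M^{1-r+o(1)}.$$

Hence $n+m\le M^{1+o(1)}$. By drawing the geometric gaps between successive edges, we can generate $G$ in expected time $M^{1+o(1)}$. This is $N^{2-\Omega(1)}$ because $r>s$.

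*Conclusion.* The assumed algorithm takes expected time $O(M^{1+r-s-c})=N^{2-\Omega(1)}$. When it succeeds, its output satisfies $\mu/2\le\tilde S/A\le2e^\gamma\mu$. Stop the generation and the algorithm at 100 times their respective expected time bounds. The whole procedure still succeeds with probability above $0.6$. The median of a constant number of independent runs then contradicts Lemma 10. ∎

**Proof of Theorem 4.** Take five copies $X,X',Y,Y',Z$ of the node set of $G_0$. Make $X$ and $Y$ cliques. Join all of $X$ to all of $X'$, and all of $Y$ to all of $Y'$. Then, for each ordered pair $(i,j)$, including $i=j$:

- if $ij\in E(G_0)$, add the edges $x_iz_j$, $y_iz_j$, $x_iy'_j$ and $y_ix'_j$;
- otherwise add the edge $x_iy_j$.

Nodes of $X\cup Y$ now have degree at most $4N$, and all other nodes have degree at most $2N$. Attach new leaves to bring every degree in $X\cup Y$ to exactly $4N$. Add $2N$ isolated nodes, so that $n-2\ge6N-1$.

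The pairs with $\sigma=8N$ are the non-adjacent pairs in $X\cup Y$, namely the pairs $\{x_i,y_j\}$ with $ij\in E(G_0)$. All other pairs have $\sigma\le8N-2$.

Fix such a pair $\{x_i,y_j\}$. For each $k$, exactly one of $x_k,x'_k$ is a common neighbor, and so is exactly one of $y_k,y'_k$. The node $z_k$ is a common neighbor exactly when $ijk$ is a triangle of $G_0$. The codegree is therefore $2N$ plus the number of triangles of $G_0$ that contain $ij$.

By Lemma 1, $LS^{(t)}\le4N+t/2$ for all $t$. At $t_0=4N-2$ this bound equals $6N-1$. It is attained exactly when some pair has $\sigma=8N$ and codegree at least $2N+1$, that is, exactly when $G_0$ has a triangle.

Set $\beta=1/(12N-2)$ and $\psi(t)=e^{-\beta t}(4N+t/2)$. The function $\ln\psi$ has its maximum at $t_0$, and its second derivative is $-(8N+t)^{-2}$. If $G_0$ has a triangle, then $S^*=\psi(t_0)$. Otherwise,

$$S^*\le\max\Big\{\psi(t_0-1),\ \psi(t_0+1),\ \tfrac{6N-2}{6N-1}\,\psi(t_0)\Big\}\le\big(1-\Omega(N^{-2})\big)\psi(t_0).$$

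So $O(\log N)$ leading bits distinguish the two cases. ∎
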